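# The oracle property of the broken adaptive Liu-type estimator under arbitrary multicollinearity and at the sharp signal strength

Claude

*Autonomous unpublished manuscript*

**Abstract**

The broken adaptive Liu-type (BALT) estimator was designed for multicollinear regression, but its oracle theorem assumes a well-conditioned design. With $p_n$ predictors, $q_n$ of them relevant, that theorem also requires $p_nq_n=o(\sqrt n)$ and signals much larger than $\sqrt{p_n/n}$. We first prove the oracle property without any eigenvalue condition, for errors with finite variance. Signals are then measured in standard errors, and the required order $\sqrt{p_n}$ cannot be lowered. For well-conditioned designs with Gaussian errors, we remove the factor $\sqrt{p_n}$ for every $p_n<n$. For bounded signals and penalty level $\lambda_n\gg\log(2p_n)$, the threshold for sign consistency is $\sqrt{q_n/n}+q_n^{1/4}\sqrt{\lambda_n/n}$, with a lower bound of matching order. We also obtain a necessary and sufficient condition for asymptotic normality and a sharp bound on the Liu parameter. Broken adaptive ridge regression is a special case.

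**Keywords:** Variable selection; Liu-type estimator; Broken adaptive ridge; Oracle property; Multicollinearity; Minimum signal strength.

## 1 Introduction

In a linear regression with many predictors, one wants both to identify the relevant variables and to estimate their effects. Multicollinearity obstructs both tasks, because it inflates the variance of least squares. The ridge estimator [2] and the Liu-type estimator [3] reduce this variance but keep every predictor. The Lasso [4] and nonconcave penalties [5] produce sparse models. The usual benchmark for such methods is the oracle property [5]: the correct model is selected, and its coefficients are estimated as well as if it had been known.

Sparsity can also be obtained by repeatedly reweighting a ridge penalty [6, 7]. Dai et al. [8] called the limit the broken adaptive ridge (BAR) estimator and proved its oracle property for well-conditioned designs. The theory has been extended to structured coefficients [9] and censored data [10, 11]. Recently, Cubadda et al. [12] obtained estimation and prediction rates for BAR in high-dimensional autoregressions. Ghosh et al. [13] proved support recovery for minimizers of a related logarithmic penalty, which does not determine where the reweighted ridge iteration converges.

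Lukman, Ali and Adewuyi [1] added a Liu parameter to this iteration and stated an oracle theorem for the resulting BALT estimator. Their theorem and that of [8] are the closest earlier results. Both bound the condition number of the design, which excludes severe multicollinearity. Both also require signals much larger than $\sqrt{p_n/n}$, however few predictors are relevant.

This paper determines how far these restrictions are needed. Theorem 1 removes the eigenvalue condition. Theorem 2 keeps that condition and removes the $\sqrt{p_n/n}$ requirement for a class of errors that includes the Gaussian. Theorem 3 shows that the order $\sqrt{p_n}$ in the first result and the signal rate in the second are unavoidable. To our knowledge, these conclusions have not appeared in the literature even for BAR.

Section 2 defines the estimator, and Section 3 states the results. Section 4 gives two examples and Section 5 concludes. The proofs are in the Appendix.

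## 2 Estimation and variable selection methods

Consider the model
$$y=Z\theta_0+\varepsilon, \tag{1}$$
where $Z=(z_1,\dots,z_{p_n})$ is a nonrandom $n\times p_n$ matrix of rank $p_n<n$. Its columns need not be centered or scaled. Put $G=Z^\top Z$. The least squares estimator is $\theta^{LS}=G^{-1}Z^\top y$, and the ridge estimator is $(G+\xi_nI)^{-1}Z^\top y$ with $\xi_n\ge0$.

For nonrandom $\lambda_n>0$ and $d=d_n\in\mathbb R$, the BALT update of [1] is
$$f(\theta)=\arg\min_x\Big\{\|y-Zx\|^2+\lambda_n\sum_j\big(x_j/\theta_j+d\,\theta_j^{LS}\big)^2\Big\}. \tag{2}$$
With $\Gamma=\operatorname{diag}(\theta)$, it can be written as
$$f(\theta)=\Gamma\rho(\theta),\qquad \rho(\theta)=(\Gamma G\Gamma+\lambda_nI)^{-1}(\Gamma Z^\top y-\lambda_nd\,\theta^{LS}). \tag{3}$$
Formula (3) defines $f$ continuously on all of $\mathbb R^{p_n}$, and a zero coordinate remains zero. The BALT estimator $\hat\theta^*$ is the limit of $\theta^{(t+1)}=f(\theta^{(t)})$. We set it to zero if the limit does not exist. The choice $d=0$ gives BAR.

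## 3 Large-sample properties of BALT

Let the first $q_n$ coordinates of $\theta_0$ be the nonzero ones, where $1\le q_n<p_n$. Accordingly, write
$$\theta_0=(\theta_{01},0),\quad \theta=(\alpha,\gamma),\quad \theta^{LS}=(\alpha^{LS},\gamma^{LS}),\quad \hat\theta^*=(\hat\theta_1^*,\hat\theta_2^*),\quad Z=(Z_1,Z_2).$$
Put $G_1=Z_1^\top Z_1$, $\Sigma_n=G/n$ and $\Sigma_{n1}=G_1/n$. The oracle estimator is $\alpha^o=G_1^{-1}Z_1^\top y$. Let $b_{0n}$ and $b_{1n}$ be the smallest and largest of the $|\theta_{0j}|$, $j\le q_n$. The conditions of [1] are as follows.

**(C1)** The errors are i.i.d., from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$.

**(C2)** The eigenvalues of $\Sigma_n$ lie in $[1/C,C]$ for a constant $C>1$.

**(C3)** The quantities $p_nq_n/\sqrt n$, $\xi_nb_{1n}/\sqrt n$, $\sqrt{p_n/n}/b_{0n}$ and $\lambda_nb_{1n}\sqrt{q_n/n}/b_{0n}^2$ tend to zero.

### 3.1 Oracle Property under multicollinearity

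Let $\omega_j^2=(G^{-1})_{jj}$, so that $\sigma\omega_j$ is the standard error of $\theta_j^{LS}$. For $j\le q_n$, put
$$u_j=1/\theta_{0j}+d,\qquad v_j=1/|\theta_{0j}|+|d|.$$
Define
$$\tau_n=\min_{j\le q_n}\frac{|\theta_{0j}|}{\omega_j},\qquad V_n=\max_{\|Zx\|\le1}\sum_{j\le q_n}v_j|x_j|,\qquad \beta_n=\lambda_n(u^\top G_1^{-1}u)^{1/2}.$$
Always $V_n\le\sum_{j\le q_n}v_j\omega_j$. Under (C2), $V_n\le\sqrt{C/n}\,\|v\|$ and $\tau_n\ge b_{0n}\sqrt{n/C}$.

For $T\subseteq N=\{q_n+1,\dots,p_n\}$, let $P_T$ be the projection onto the span of $Z_1$ and $\{z_j:j\in T\}$. In the spirit of the risk inflation criterion [14], we measure the noise by
$$\chi_n=\max_{\emptyset\ne T\subseteq N}\|(P_T-P_\emptyset)\varepsilon\|^2/|T|.$$
We replace (C2) and (C3) by the following conditions.

**(D1)** For some constant $\kappa<1$, $\Pr\{|d|\,\|\gamma^{LS}\|_\infty+\sqrt{\chi_n/(4\lambda_n)}\le\kappa\}\to1$.

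**(D2)** $p_n+\lambda_nd^2\sum_{j\in N}\omega_j^2=o(\tau_n^2)$.

**(D3)** $\lambda_nV_n^2\to0$.

Let $f_1(\alpha)$ be the first block of $f(\alpha,0)$, and let
$$R_n=\{\alpha:\ |\alpha_j-\theta_{0j}|\le|\theta_{0j}|/2\text{ for all }j\le q_n\}.$$
For $a_n\in\mathbb R^{q_n}\setminus\{0\}$, put $s_n^2=\sigma^2a_n^\top\Sigma_{n1}^{-1}a_n$.

**Theorem 1** (Oracle Property without an eigenvalue condition)**.** *Assume (C1) and (D1)–(D3).*

*(i) With probability tending to one, $f_1$ has exactly one fixed point $\hat\alpha$ in $R_n$, and the iteration converges to $(\hat\alpha,0)$ from every starting point in $R_n\times\mathbb R^{p_n-q_n}$.*

*Suppose also that $\Pr(\alpha^{(0)}\in R_n)\to1$. Then:*

*(ii) $\|Z_1(\hat\theta_1^*-\alpha^o+\lambda_nG_1^{-1}u)\|=o_p(1+\beta_n)$.*

*(iii) If $\beta_n\to0$, then*
$$\sqrt n\,s_n^{-1}a_n^\top(\hat\theta_1^*-\theta_{01})\xrightarrow{d}\mathcal N(0,1) \tag{4}$$
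*for every sequence $a_n$ for which (4) holds with $\alpha^o$ in place of $\hat\theta_1^*$. If $\beta_n\not\to0$, then (4) fails for $a_n$ proportional to $u$.*

The oracle estimator satisfies (4) for all $a_n$ when the errors are Gaussian. Under (C1), the Lindeberg–Feller theorem gives (4) for it whenever $\|Z_1G_1^{-1}a_n\|_\infty/\|Z_1G_1^{-1}a_n\|\to0$.

**Remark 1** (Noise and initial values)**.** Under (C1), $E\chi_n\le\sigma^2p_n$. Suppose the errors are sub-Gaussian with parameter $\varsigma$. By [15], a projection $P$ of rank $k$ satisfies
$$\Pr\{\|P\varepsilon\|^2>\varsigma^2(k+2\sqrt{kt}+2t)\}\le e^{-t}.$$
Taking $t=Kk\log(2p_n)$ with $K$ large and summing over $T$ gives $\chi_n=O_p(\log 2p_n)$.

The ridge start satisfies $\|Z(\theta^{(0)}-\theta_0)\|\le\|P_N\varepsilon\|+\xi_n(\theta_0^\top G^{-1}\theta_0)^{1/2}$. Hence $\Pr(\alpha^{(0)}\in R_n)\to1$ when the last term is $o(\tau_n)$.

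**Remark 2** (Relation to the earlier theorem)**.** Assume (C1)–(C3) with $d$ and $b_{0n}$ bounded. Assume also $p_n/\lambda_n\to0$, which Lemma 1 of [1] requires. Then $\chi_n=o_p(\lambda_n)$, $\|\gamma^{LS}\|=o_p(1)$, $p_n=o(\tau_n^2)$ and $\beta_n\le\lambda_nV_n\to0$. Since $\tau_n^{-1}\le V_n$, conditions (D1)–(D3) follow. The ridge start is covered by Remark 1, so Theorem 1 contains this case.

If the coefficients diverge and $d\neq0$, condition (C3) no longer forces $\beta_n\to0$, and (4) can fail. Also, [1] writes the reduced map with $\alpha^o$ in the Liu term. The iteration (2) retains $\alpha^{LS}$ there, as $f_1$ does.

### 3.2 Oracle Property for weak signals

For well-conditioned designs, (D2) and (D3) can be weakened considerably.

**(E1)** $\varepsilon_i=\psi(\nu_i)$, where the $\nu_i$ are i.i.d. standard normal and $\psi\not\equiv0$ is a fixed odd Lipschitz function.

**(E2)** $d=O(1)$, $\lambda_n/\log(2p_n)\to\infty$ and $\sqrt n\,\|\theta^{(0)}-\theta^{LS}\|=O_p(1)$.

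**(E3)** $\|v\|/\sqrt n\to0$ and $\lambda_n\|v\|/(nb_{0n})\to0$.

Condition (E1) includes Gaussian and centered uniform errors. The ridge start satisfies the last part of (E2) if $\xi_n(1+\|\theta_0\|)=O(\sqrt n)$.

**Theorem 2** (Oracle Property for weak signals)**.** *Assume (C2) and (E1)–(E3), with any $p_n<n$. With probability tending to one, the iteration converges to $(\hat\alpha,0)$, where $\hat\alpha$ is the unique fixed point of $f_1$ in $R_n$. Conclusions (ii) and (iii) of Theorem 1 hold as well.*

For bounded $b_{0n}$, condition (E3) holds whenever
$$b_{0n}\ \gg\ \sqrt{q_n/n}+q_n^{1/4}\sqrt{\lambda_n/n}. \tag{5}$$
The number of irrelevant predictors enters only through $\lambda_n\gg\log(2p_n)$. In this setting, with Gaussian errors, (4) holds for all contrasts if and only if $\lambda_n\|u\|/\sqrt n\to0$. Refitting the selected model by least squares returns $\alpha^o$ without this last condition.

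### 3.3 Sharpness

**Theorem 3** (Sharpness of the conditions)**.**

*(a) Suppose the errors have a density and the start is a ridge estimator. For every design, almost surely on the event $|d|\,\|\gamma^{LS}\|_\infty>1$, the iteration does not converge to a point with $\gamma=0$.*

*(b) Let $d=0$, $\theta^{(0)}=\theta^{LS}$ and $q_n=1$. Let $p_n\to\infty$ be odd and $\log p_n\ll\lambda_n\ll\sqrt{p_n}$. There are a bounded error law, designs and coefficients for which (C1), (D1) and (D3) hold, $\beta_n\to0$, and $\tau_n\ge\sqrt{p_n}/4$ eventually, but*
$$\Pr\Big(\lim_{t\to\infty}\alpha^{(t)}=0\Big)\to1.$$

*(c) Let the errors be Gaussian, $d=O(1)$, $\lambda_n\to\infty$ and $\theta^{(0)}=\theta^{LS}$. Fix $q_n$, $p_n$ and $b_n>0$. Consider all sequences of models in which $b_{0n}\ge b_n$ and $\Sigma_n$ has unit diagonal and eigenvalues in $[1/2,3/2]$. Suppose that in each of them, with probability tending to one, the iteration converges to a vector with the signs of $\theta_0$. Then $U_n=\sqrt{q_n}\,(1/b_n+|d|)$ satisfies*
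$$U_n/\sqrt n\to0\qquad\text{and}\qquad\lambda_nU_n/(nb_n)=O(1).$$

Part (a) shows that the bound $1$ on the Liu term in (D1) cannot be raised. Part (b) shows that $p_n=o(\tau_n^2)$ cannot be weakened to $p_n=O(\tau_n^2)$. In part (c), $U_n$ is the largest value of $\|v\|$ over the class. Thus the first half of (E3) is necessary for a uniform guarantee, and the second is necessary up to replacing $o(1)$ by $O(1)$. In particular, the rate (5) is sharp.

## 4 Examples

In both examples the errors are Gaussian, $\lambda_n=(\log n)^2$ and $\theta^{(0)}=\theta^{LS}$.

### 4.1 Example I: Nearly singular designs

Let $q_n$ and $\theta_{01}$ be fixed, and let $\|z_j\|^2=n$. Write $F_n=\max_{j\le q_n}n\omega_j^2$ for the largest variance inflation factor of a relevant predictor. For $d=0$, Theorem 1 gives selection consistency and normality whenever $F_n(p_n+\log^4n)=o(n)$.

Nothing is required of the other variance inflation factors, so the smallest eigenvalue of $\Sigma_n$ may vanish arbitrarily fast. For fixed $d\ne0$, it suffices in addition that the largest of those factors is $o(n/\log^2n)$.

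### 4.2 Example II: Proportionally many predictors

Assume (C2), and let $p_n=\lfloor n/2\rfloor$, $q_n=\lfloor\sqrt n\rfloor$ and $d$ be fixed. Condition (C3) fails, and its signal requirement alone would force $b_{0n}\to\infty$.

By Theorems 2 and 3(c), sign consistency holds over the class in Theorem 3(c) if and only if $n^{1/4}b_n\to\infty$. Normality holds for all contrasts once $b_{0n}\gg n^{-1/4}\log^2n$.

## 5 Concluding remarks

BALT can have the oracle property however ill-conditioned the design is, provided that the signals are large in units of their standard errors and the Liu parameter is small enough. For well-conditioned designs its selection threshold is (5). Thresholded least squares needs only $b_{0n}\gg\sqrt{\log(2p_n)/n}$ there. Hence, when $q_n\gg\log(2p_n)$, BAR and BALT started from least squares are not rate-optimal selectors for any diverging $\lambda_n$.

Some questions remain open. Theorem 3(b) uses a skewed two-point error law, and we do not know the threshold for Gaussian errors under arbitrary collinearity. We do not claim that (D3), or the term involving $d$ in (D2), is optimal. The case $p_n>n$ is not treated, since the update (2) involves $\theta^{LS}$.

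## Appendix: Proofs of the Main Results

We drop the subscript $n$ where convenient and take $n$ sufficiently large. Powers and quotients of vectors are coordinatewise, and $\circ$ denotes the coordinatewise product. By (3),
$$\lambda(\rho_j+d\,\theta_j^{LS})=\theta_j\,z_j^\top\{y-Zf(\theta)\}. \tag{A.1}$$
For $j\le q$ and $x\in\mathbb R^p$,
$$|x_j|\le\omega_j\|Zx\|\le|\theta_{0j}|\,\|Zx\|/\tau,\qquad \tau^{-2}\le\sum_{k\le q}v_k^2\omega_k^2\le V^2. \tag{A.2}$$
For the last inequality, $V^2$ is the maximum of $\sum_{j,k\le q}s_js_kv_jv_k(G^{-1})_{jk}$ over sign vectors $s$, and this is at least the average.

Put $B=G_1^{-1}Z_1^\top Z_2$ and $H=Z_2^\top(I-P_\emptyset)Z_2$. If $\alpha$ has no zero coordinate, then $(\alpha^+,\gamma^+)=f(\alpha,\gamma)$ is the unique solution of
$$\begin{aligned}\alpha^+&=\alpha^o-B\gamma^+-\lambda G_1^{-1}w,\qquad w=\alpha^+/\alpha^2+d\,\alpha^{LS}/\alpha,\\ \gamma^+&=\gamma^2\circ\{\lambda^{-1}H(\gamma^{LS}-\gamma^+)+B^\top w\}-d\,\gamma\circ\gamma^{LS}.\end{aligned} \tag{A.3}$$
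Indeed, with $r=y-Z\theta^+$, the first line says that $Z_1^\top r=\lambda w$. Moreover, $Z_2^\top r=H(\gamma^{LS}-\gamma^+)+B^\top Z_1^\top r$. So (A.3) is equivalent to the nonsingular system $(\lambda I+\Gamma^2G)\theta^+=\Gamma^2Z^\top y-\lambda d\,\Gamma\theta^{LS}$.

Let $\mathcal E$ be the event that $|\alpha_j^o-\theta_{0j}|$ and $|\alpha_j^{LS}-\theta_{0j}|$ are at most $|\theta_{0j}|/4$ for all $j\le q$.

**Lemma 1.** Suppose that $\mathcal E$ holds and $\theta=(\alpha,\gamma)$ with $\alpha\in R$. Put $T=\{j\in N:\theta_j\ne0\}$ and
$$e=f(\theta)-(\alpha^o,0),\qquad A_T=\|(P_T-P_\emptyset)\varepsilon\|+5\lambda V,\qquad k_T=|d|\,\|\theta_T^{LS}\|.$$
Then
$$\|Ze\|\le A_T+\tfrac12\sqrt\lambda\,k_T,\qquad\|\rho_T(\theta)\|\le k_T+\frac{A_T}{2\sqrt\lambda}.$$

*Proof.* The residual is $r=(I-P_\emptyset)\varepsilon-Ze$. Since $Ze$ lies in the range of $P_T$,
$$e^\top Z^\top r\le\|(P_T-P_\emptyset)\varepsilon\|\,\|Ze\|-\|Ze\|^2.$$
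For $j\le q$, (A.1) gives $z_j^\top r=\lambda(e_j/\alpha_j^2+c_j)$, where $c_j=\alpha_j^o/\alpha_j^2+d\,\alpha_j^{LS}/\alpha_j$ satisfies $|c_j|\le5v_j$. For $j\in T$, it gives $e_jz_j^\top r=\lambda\rho_j(\rho_j+d\,\theta_j^{LS})$. Hence
$$e^\top Z^\top r\ge-5\lambda V\|Ze\|+\lambda\|\rho_T\|^2-\lambda k_T\|\rho_T\|.$$
Combining the two bounds and completing squares,
$$(\|Ze\|-A_T/2)^2+\lambda(\|\rho_T\|-k_T/2)^2\le(A_T^2+\lambda k_T^2)/4.$$
Both claims follow. □

**Lemma 2.** Suppose that $\mathcal E$ holds and $\lambda V/\tau\le1/48$. Then $f_1$ has a unique fixed point $\hat\alpha$ in $R$. Every orbit with $\alpha^{(t)}\in R$ for all $t$ and $\gamma^{(t)}\to0$ converges to $(\hat\alpha,0)$.

*Proof.* Lemma 1 with $T=\emptyset$ and (A.2) show that $f_1(R)\subseteq R$. For $\alpha,\tilde\alpha\in R$, put $h=f_1(\alpha)-f_1(\tilde\alpha)$. By (A.3),
$$G_1h+\lambda h/\alpha^2=\lambda f_1(\tilde\alpha)\circ(\tilde\alpha^{-2}-\alpha^{-2})+\lambda d\,\alpha^{LS}\circ(\tilde\alpha^{-1}-\alpha^{-1}).$$
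By the mean value theorem, the $j$th coordinate on the right has modulus at most $24\lambda v_j|\alpha_j-\tilde\alpha_j|/|\theta_{0j}|$. Taking the inner product with $h$ and using (A.2) gives
$$\|Z_1h\|\le24(\lambda V/\tau)\|Z_1(\alpha-\tilde\alpha)\|\le\tfrac12\|Z_1(\alpha-\tilde\alpha)\|.$$
So $f_1$ is a contraction of $R$. For an orbit as in the statement, uniform continuity of $f$ on compact sets yields
$$\|Z_1(\alpha^{(t+1)}-\hat\alpha)\|\le\tfrac12\|Z_1(\alpha^{(t)}-\hat\alpha)\|+o(1)\qquad(t\to\infty).$$
Thus $\alpha^{(t)}\to\hat\alpha$. □

Define
$$\zeta_j=\frac{|\alpha_j^o-\theta_{0j}|+|\alpha_j^{LS}-\theta_{0j}|}{|\theta_{0j}|},\qquad Q=\max_{\|Z_1x\|\le1}\sum_{j\le q}v_j\zeta_j|x_j|.$$
Since $(G_1^{-1})_{jj}\le\omega_j^2$, we have $E\zeta_j^2\le4\sigma^2\omega_j^2/\theta_{0j}^2$.

**Lemma 3.** Suppose that $\Pr(\mathcal E)\to1$, $\lambda V/\tau\to0$, $\lambda Q=o_p(1)$ and $\Pr(\hat\theta_1^*=\hat\alpha)\to1$. Then conclusions (ii) and (iii) of Theorem 1 hold.

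*Proof.* At the fixed point, (A.3) reads
$$\alpha^o-\hat\alpha=\lambda G_1^{-1}\hat w,\qquad\hat w_j=(1+d\,\alpha_j^{LS})/\hat\alpha_j. \tag{A.4}$$
Now $\hat w_j-u_j=\{u_j(\theta_{0j}-\hat\alpha_j)+d(\alpha_j^{LS}-\theta_{0j})\}/\hat\alpha_j$. Therefore
$$|\hat w_j-u_j|\le2v_j\{\zeta_j+\|Z_1(\hat\alpha-\alpha^o)\|/\tau\}.$$
The norm in (ii) equals $\Delta=\lambda\max_{\|Z_1x\|\le1}x^\top(\hat w-u)$. Hence $\Delta\le2\lambda Q+2(\lambda V/\tau)(\beta_n+\Delta)$, which proves (ii).

The first claim of (iii) follows from $\sqrt n\,s_n^{-1}|a_n^\top x|\le\|Z_1x\|/\sigma$. For the second, pass to a subsequence with $\beta_n\to\beta\in(0,\infty]$ and take $a_n=u$. The statistic in (4) equals $W_n-\beta_n/\sigma+o_p(1+\beta_n)$, where the oracle statistic $W_n$ has mean zero and variance one.

If $\beta=\infty$, the statistic diverges. If $\beta<\infty$, then (4) would give $W_n\xrightarrow{d}\mathcal N(\beta/\sigma,1)$. This is impossible, because the $W_n$ are centered and uniformly integrable. □

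*Proof of Theorem 1.* By (A.2) and (D3), $\lambda V/\tau\le\lambda V^2\to0$. By (D2) and Markov's inequality, with probability tending to one,
$$\|P_N\varepsilon\|+5\lambda V+\tfrac12\sqrt\lambda\,|d|\,\|\gamma^{LS}\|\le\tau/4.$$
We work on the intersection of this event with that in (D1). Then $\mathcal E$ holds by (A.2). By Lemma 1 and (A.2), $f$ maps $R\times\mathbb R^{p-q}$ into the compact set
$$\mathcal K=\{\theta:\ \alpha\in R,\ \|Z(\theta-(\alpha^o,0))\|\le\tau/4\}.$$

Put $\kappa'=(1+\kappa)/2$. Let $\theta\in\mathcal K$, and suppose that the set $T$ of Lemma 1 is nonempty. That lemma, (D1) and (D3) give $\|\rho_T\|\le\kappa'\sqrt{|T|}$. By the arithmetic–geometric mean inequality,
$$\prod_{j\in T}|\theta_j\rho_j(\theta)|\le(\kappa')^{|T|}\prod_{j\in T}|\theta_j|. \tag{A.5}$$
The use of this product as a descent function goes back to [6]. It does not by itself force every factor to zero, so we apply it on the limit set.

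Let $\Omega\subseteq\mathcal K$ be the set of accumulation points of an orbit. It is nonempty and compact, and $f(\Omega)\subseteq\Omega$. Choose a point of $\Omega$ for which $|T|$ is minimal, and suppose $T\ne\emptyset$. The iterates of this point lie in $\Omega$. Supports cannot grow, so by minimality these iterates all have the same set $T$. By (A.5), any accumulation point of these iterates has a strictly smaller set $T$. It also lies in $\Omega$, which is a contradiction. Hence $\Omega$ contains a point with $\gamma=0$.

The residual $y-Zf(\theta)$ is bounded on $\mathcal K$. So (A.1) provides $\delta>0$ such that $|\rho_j(\theta)|\le\kappa'$ for all $j\in N$ whenever $\theta\in\mathcal K$ and $\|\gamma\|_\infty\le\delta$. The orbit enters this region, and from then on $\gamma^{(t)}$ tends to zero geometrically. Lemma 2 gives (i).

Finally, $Q\le V\|\zeta\|=O_p(V^2)$ by (A.2). Lemma 3 gives (ii) and (iii). □

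For Theorems 2 and 3(c), we rescale by replacing $(Z,y,\theta,\lambda,d)$ with
$$\big(Z/\sqrt n,\ y/\sigma,\ \sqrt n\,\theta/\sigma,\ \lambda/\sigma^2,\ \sigma d/\sqrt n\big).$$
The iteration is equivariant under this change. Afterwards $G=\Sigma_n$, $\sigma=1$, $d=O(n^{-1/2})$ and $\|B\|,\|H\|\le C$.

In these units, write $b=b_{0n}$ and $U=\|v\|$. Condition (E3) becomes $U\to0$ and $\lambda U/b\to0$. Since $U\ge1/b$, also $\lambda/b^2\to0$. Choose $L$ with $\log(2p)\ll L^2\ll\min(\lambda,n)$, and put $\eta=L^2/\lambda$. Then
$$L\to\infty,\qquad\eta\to0,\qquad L\|v\|_\infty=L/b+L|d|\to0. \tag{A.6}$$

The next lemma controls, coordinate by coordinate, the iteration in which $d=0$ and the relevant coefficients are unpenalized.

**Lemma 4.** Under the conditions of Theorem 2, with probability tending to one there are vectors $g_0=\gamma^{LS},g_1,g_2,\dots$ satisfying
$$g_{t+1}=\lambda^{-1}g_t^2\circ H(\gamma^{LS}-g_{t+1}), \tag{A.7}$$
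such that $\theta^{LS}-\theta_0$, $\alpha^o-\theta_{01}$ and all of $g_t$, $Hg_t$, $Bg_t$ $(t\ge0)$ have sup norm at most $L/2$.

*Proof.* Let $[x]$ denote $x$ with each coordinate clipped to $[-L,L]$. Define $g_{t+1}$ as the solution of
$$g=\lambda^{-1}[g_t]^2\circ[H(\gamma^{LS}-g)].$$
The right side is $C\eta$-Lipschitz in $g$, so the solution exists and is unique. By induction and uniqueness, $g_t$ is an odd function of $\gamma^{LS}$. Also $\|g_t\|_\infty\le\eta^tL$ for $t\ge1$.

For two values $x,\tilde x$ of $\gamma^{LS}$, the corresponding sequences satisfy
$$\|g_{t+1}-\tilde g_{t+1}\|\le2\eta\|g_t-\tilde g_t\|+C\eta\big(\|x-\tilde x\|+\|g_{t+1}-\tilde g_{t+1}\|\big).$$
As $(2+2C)\eta\le1$, induction shows that every $g_t$ is $1$-Lipschitz in $\gamma^{LS}$.

Each coordinate of each vector listed in the lemma is therefore an odd $K_0$-Lipschitz function of $\nu$, with $K_0$ independent of $n$ and $t$. In particular, it has mean zero. The Gaussian concentration inequality [16, Theorem 5.6] gives
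$$\Pr\{|F(\nu)-EF(\nu)|>s\}\le2e^{-s^2/(2K_0^2)}$$
for every $K_0$-Lipschitz $F$. We apply it with $s=L/2$ to the $O(p^2)$ coordinates arising from the two linear statistics and from $t\le p$. The total failure probability tends to zero.

For $t>p$, the bounds hold deterministically, because $C\|g_t\|\le C\sqrt p\,\eta^tL\le L/2$. On the resulting event no clipping occurs, which gives (A.7). □

*Proof of Theorem 2.* The coordinates of $\gamma^{LS}$ have uniformly bounded fourth moments, and $\|\theta^{(0)}-\theta^{LS}\|=O_p(1)$. Hence
$$\|\gamma^{(0)}\circ B^\top u\|=O_p(U),\qquad|d|\,\|\gamma^{(0)}\circ\gamma^{LS}\|=O_p(|d|\sqrt p)=O_p(1).$$
There is thus a nonrandom sequence $\epsilon_n\to0$ such that, with probability tending to one, the conclusion of Lemma 4 holds and
$$\|\theta^{(0)}-\theta^{LS}\|\le L/2,\quad\|\gamma^{(0)}\circ B^\top u\|\le\epsilon_n,\quad|d|\,\|\gamma^{(0)}\circ\gamma^{LS}\|\le\epsilon_nL. \tag{A.8}$$
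We work on this event. All order symbols below are nonrandom and uniform in $t$.

Define the compact convex set
$$\mathcal A=\{\theta_{01}+x+x':\ \|x\|_\infty\le3CL,\ \|x'\|\le2C\lambda U\}.$$
It contains $\alpha^{LS}$. It lies in $R$, because $(L+\lambda U)/b\to0$.

For $\alpha,\alpha^+\in\mathcal A$, define $w$ as in (A.3). As a function of $(\alpha_j,\alpha_j^+,\alpha_j^{LS})$, the coordinate $w_j$ equals $u_j$ when all three arguments equal $\theta_{0j}$. Its partial derivatives are at most $24v_j/b$ in modulus when the three vectors lie in $R$. Consequently,
$$\|w-u\|\le\frac{72}{b}\big(3CLU+2C\lambda U\|v\|_\infty\big).$$
Using (A.6), $\lambda U/b\to0$ and $\|v\|_\infty\le U$, we obtain
$$L\|w-u\|=o(1),\qquad\|w\|\le2U. \tag{A.9}$$

We prove by induction that
$$\alpha^{(t)}\in\mathcal A,\qquad\|\gamma^{(t)}-g_t\|\le L,\qquad|\gamma_j^{(t)}|\le2^{-t}|\gamma_j^{(0)}|\ \text{ for all }j. \tag{A.10}$$
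This holds at $t=0$, where also $\|\gamma^{(0)}\|_\infty\le L$. Assume it at time $t$, and write $(\alpha,\gamma)=\theta^{(t)}$. Regard the right sides of (A.3) as an affine map $(\Psi_1,\Psi_2)$ of $(\alpha^+,\gamma^+)$ on
$$\mathcal D=\mathcal A\times\{\gamma^+:\|\gamma^+-g_{t+1}\|\le L\}.$$

We claim that this map sends $\mathcal D$ into itself. First,
$$\|\alpha^o-\theta_{01}-B\gamma^+\|_\infty\le L/2+L/2+CL\le3CL,\qquad\|\lambda G_1^{-1}w\|\le2C\lambda U,$$
so $\Psi_1\in\mathcal A$. Next, (A.8)–(A.10) give
$$\|\gamma\circ B^\top w\|\le\epsilon_n+CL\|w-u\|=o(1). \tag{A.11}$$
By (A.7),
$$\begin{aligned}\Psi_2-g_{t+1}={}&\lambda^{-1}(\gamma^2-g_t^2)\circ H(\gamma^{LS}-g_{t+1})-\lambda^{-1}\gamma^2\circ H(\gamma^+-g_{t+1})\\&+\gamma^2\circ B^\top w-d\,\gamma\circ\gamma^{LS}.\end{aligned}$$
The four terms have Euclidean norms at most $2\eta L$, $C\eta L$, $o(L)$ and $\epsilon_nL$, respectively. These bounds sum to at most $L$, which proves the claim.

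By Brouwer's theorem, (A.3) has a solution in $\mathcal D$. By uniqueness, this solution is $\theta^{(t+1)}$. The second line of (A.3), together with (A.11), now gives
$$|\gamma_j^{(t+1)}|\le\{(1+C)\eta+o(1)+|d|L\}\,|\gamma_j^{(t)}|\le\tfrac12|\gamma_j^{(t)}|.$$
This completes the induction.

The event $\mathcal E$ holds because $L/b\to0$. Moreover, $\lambda V/\tau\le C\lambda U/b\to0$, so Lemma 2 gives convergence to $(\hat\alpha,0)$. Finally, $Q\le\sqrt C\,\|v\circ\zeta\|=O_p(U/b)$, so Lemma 3 applies. □

*Proof of Theorem 3(a).* We may assume $d\ne0$. Each $\theta_j^{(t)}$ is a rational function of $x=\theta^{LS}$, and $\theta^{(0)}=Mx$ with $M=(G+\xi I)^{-1}G$ invertible. Replace $x$ by $sx$ and let $s\to0$. By (3) and induction,
$$\theta_j^{(t)}=s^{t+1}(-dx_j)^t(Mx)_j+O(s^{t+2}).$$
So this rational function is not identically zero. Since $\theta^{LS}$ has a density, almost surely no coordinate of any iterate vanishes.

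If the iterates converge and $\theta_j^{(t)}\to0$, then (A.1) gives $\theta_j^{(t+1)}/\theta_j^{(t)}\to-d\,\theta_j^{LS}$. This forces $|d\,\theta_j^{LS}|\le1$. □

*Proof of Theorem 3(b).* Write $p=2m+1$. Let the errors equal $-2$ and $1$ with probabilities $1/3$ and $2/3$. Single out one observation, with coordinate vector $e_0$, response $y_0$ and error $\varepsilon_0$, and take $m$ further disjoint pairs of observations. On the $k$th pair, place the orthonormal vectors $\ell_k=(1,2)/\sqrt5$ and $c_k=(-2,1)/\sqrt5$. For a number $\delta>0$ chosen below, the columns and the signal are
$$z_1=e_0+m^{-1/2}\sum_kc_k,\qquad z_{k,\pm}=c_k\pm\delta\ell_k,\qquad\theta_{01}=-\tfrac2{11}\sqrt{5m}.$$
For every $\delta$ we have $\omega_1=1$, so $\tau=1/V=|\theta_{01}|\sim\sqrt{10p}/11$. Together with Remark 1 and $\beta_n\le\lambda V$, this verifies the stated conditions.

Let $J=\{k:\ell_k^\top\varepsilon=0\}$. These are the pairs with errors $(-2,1)$, so $|J|$ is binomial with parameters $m$ and $2/9$. For $k\in J$ we have $c_k^\top y=Y:=9\sqrt5/11$. The choice of $\theta_{01}$ gives
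$$D:=y_0+|J|Y/\sqrt m=\varepsilon_0+(|J|-2m/9)Y/\sqrt m=O_p(1).$$
Fix an error vector with $|D|\le\sqrt\lambda$. The total probability of such vectors tends to one.

Use the coordinates $s_k=\gamma_{k,+}+\gamma_{k,-}$ and $x_k=\delta(\gamma_{k,+}-\gamma_{k,-})$, and mark updated values by primes. Up to a constant, the residual sum of squares is
$$(y_0-\alpha')^2+\sum_k\big\{(c_k^\top y-\alpha'/\sqrt m-s_k')^2+(\ell_k^\top\varepsilon-x_k')^2\big\}.$$
Neither this expression nor the least squares start depends on $\delta$. The penalty on pair $k$ is
$$\lambda\sum_\pm\Big(\frac{\delta s_k'\pm x_k'}{\delta s_k\pm x_k}\Big)^2.$$
For $k\in J$, symmetry keeps $x_k=0$ at all times, and the penalty equals $2\lambda(s_k'/s_k)^2$. For $k\notin J$ and $x_k\ne0$, it tends to $2\lambda(x_k'/x_k)^2$ as $\delta\to0$. In the resulting limit recursion, $x_k'=x_k^2\,\ell_k^\top\varepsilon/(x_k^2+2\lambda)$ remains nonzero for $k\notin J$.

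As in (3), write $\alpha'$ and $s_k'$ $(k\in J)$ as multiples of their current values. Each step then minimizes a positive definite quadratic whose coefficients are continuous in $\delta$ and in the current state, including at $\delta=0$. By induction, each iterate converges as $\delta\to0$ to the corresponding iterate of the limit recursion.

In that recursion, the $s_k'$ with $k\notin J$ are unpenalized and cancel their residuals. The $s_k$ with $k\in J$ share a common value $s$. We may assume $J\neq\emptyset$, since otherwise $|D|>\sqrt\lambda$. The normal equations give
$$s'=\frac{s^2(Y-\alpha'/\sqrt m)}{s^2+2\lambda},\qquad\alpha'=\frac{\alpha^2(D-|J|s'/\sqrt m)}{\lambda+\alpha^2(1+|J|/m)}.$$
Comparing the objective with its value at $\alpha'=s'=0$ gives $(y_0-\alpha')^2\le y_0^2+mY^2$. Since $|y_0|\le\sqrt m$ and $Y<2$, we get $|\alpha'|\le4\sqrt m$, and hence $|s'|\le3s^2/\lambda$. As $|s^{(0)}|\le3$ and $\lambda>9$, it follows that $s^{(t)}\to0$. Furthermore,
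$$|\alpha'|\le|\alpha|\,\frac{|D|+\sqrt m\,|s'|}{2\sqrt\lambda},$$
so $\alpha^{(t)}\to0$ in the limit recursion.

For all sufficiently small $\delta$, the true iteration therefore reaches $|\alpha|<\lambda/(2\|y\|)$ at some time. Since $d=0$, we have $\|y-Zf(\theta)\|\le\|y\|$, and (A.1) gives $|\alpha'|\le\sqrt2\,\|y\|\alpha^2/\lambda$. From that time on, $\alpha$ tends to zero geometrically. There are finitely many error vectors, so one $\delta=\delta_n$ works for all those with $|D|\le\sqrt\lambda$. □

*Proof of Theorem 3(c).* We use the rescaled units, for $b_n$ as well. Changing the signs of $y$, $\theta_0$ and $d$ changes only the sign of the iterates, so assume $d\ge0$. Put $U(b)=\sqrt q\,(1/b+d)$. We show that $\lambda U(b_n)/b_n<9$ eventually and that $U(b_n)\to0$. In both steps, all relevant coefficients have a common value $b\ge b_n$.

*Step 1.* Suppose that $\lambda U(b_n)/b_n\ge9$ along a subsequence. Take $b=\max(b_n,\sqrt\lambda/3)$. Then $b\to\infty$ and $\lambda U(b)/b\ge9$.

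Let $G=\operatorname{diag}(I-A,I)$, where $A_{1j}=A_{j1}=1/(2\sqrt q)$ for $2\le j\le q$ and all other entries of $A$ vanish. As $\|A\|\le1/2$, this design belongs to the class, and $\alpha^{LS}=\alpha^o$. The matrix $G_1^{-1}=\sum_{k\ge0}A^k$ has nonnegative entries, and those in its first row are at least $1/(2\sqrt q)$.

With probability tending to one, $1+d\alpha_j^o>0$ for all $j$, and both $\alpha_1^o$ and $q^{-1}\sum_j\alpha_j^o$ are at most $2b$. On this event, suppose the limit is $(\hat\alpha,0)$ with $\hat\alpha>0$. By continuity it satisfies (A.4). Hence $\hat w>0$, $0<\hat\alpha\le\alpha^o$ and $\hat w_j\ge1/\alpha_j^o+d$. Jensen's inequality gives
$$2b\ge\alpha_1^o\ge\frac{\lambda}{2\sqrt q}\sum_{j\le q}\Big(\frac1{\alpha_j^o}+d\Big)\ge\frac{\lambda U(b)}4.$$
This contradicts $\lambda U(b)/b\ge9$. Sign consistency therefore fails along the subsequence, contrary to the hypothesis.

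*Step 2.* Suppose that $U(b_n)\ge c>0$ along a subsequence. Take $b=1000\,b_n$. By Step 1, $\lambda U(b)/b\le0.009$. In particular $b^2\ge\lambda\sqrt q$, so $\Pr(\mathcal E)\to1$.

Let $G$ have unit diagonal, $G_{j,q+1}=G_{q+1,j}=1/(2\sqrt q)$ for $j\le q$, and zeros elsewhere. Its eigenvalues lie in $[1/2,3/2]$. Coordinates beyond $q+1$ decouple, so we may take $p=q+1$. Then $H=3/4$, every entry of $B$ equals $1/(2\sqrt q)$, and $\gamma^{LS}\sim\mathcal N(0,4/3)$.

We have $\tau\ge b/\sqrt2$ and $5\lambda V/\tau\le10\lambda U(b)/b\le0.09$. The other terms in the first bound of Lemma 1 are $o_p(b)$. By (A.2), with probability tending to one, $\alpha^{(t)}\in R$ for all $t$. At every step we then have $w_j\ge2v_j/9$, so
$$B^\top w\ge U(b)/9\ge\mu:=c/9000.$$

The event $4/\mu\le\gamma^{LS}\le5/\mu$ has a fixed positive probability. On it, $d\gamma^{LS}\le1$ for large $n$. When both events hold and $\gamma\ge4/\mu$, (A.3) gives
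$$\gamma^+\ge\frac{\mu\gamma^2-\gamma}{1+\gamma^2/\lambda}\ge\frac{3\mu}8\min(\gamma^2,\lambda)\ge\frac4\mu,$$
provided that $\lambda\ge16/\mu^2$. Thus, with probability bounded away from zero, the irrelevant coefficient stays at least $4/\mu$ at every iteration. This again contradicts the hypothesis. □

## References

[1] Lukman AF, Ali E, Adewuyi ET. Estimation and variable selection in multicollinear regression model using broken adaptive Liu-type estimator. Manuscript.

[2] Hoerl AE, Kennard RW. Ridge regression: Biased estimation for nonorthogonal problems. *Technometrics*, 12(1):55–67, 1970.

[3] Liu K. Using Liu-type estimator to combat collinearity. *Commun. Statist. Theory Methods*, 32(5):1009–1020, 2003.

[4] Tibshirani R. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. Ser. B*, 58(1):267–288, 1996.

[5] Fan J, Li R. Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.*, 96:1348–1360, 2001.

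[6] Gorodnitsky IF, Rao BD. Sparse signal reconstruction from limited data using FOCUSS: A re-weighted minimum norm algorithm. *IEEE Trans. Signal Process.*, 45(3):600–616, 1997.

[7] Frommlet F, Nuel G. An adaptive ridge procedure for $L_0$ regularization. *PLoS ONE*, 11(2):e0148620, 2016.

[8] Dai L, Chen K, Sun Z, Liu Z, Li G. Broken adaptive ridge regression and its asymptotic properties. *J. Multivariate Anal.*, 168:334–351, 2018.

[9] Dai L, Chen K, Li G. The broken adaptive ridge procedure and its applications. *Statist. Sinica*, 30:1069–1094, 2020.

[10] Zhao H, Wu Q, Li G, Sun J. Simultaneous estimation and variable selection for interval-censored data with broken adaptive ridge regression. *J. Amer. Statist. Assoc.*, 115:204–216, 2020.

[11] Seon S, Bandyopadhyay D, Park S, Kim D, Choi T. Censored broken adaptive ridge rank regression via induced smoothing. arXiv:2606.31094, 2026.

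[12] Cubadda G, Margaritella L, Prifti O. Broken adaptive ridge in high-dimensional vector autoregressions. arXiv:2611.18227, 2026.

[13] Ghosh S, Gupta S, Ghosh S. L-PASSO: Adaptive log-penalized variable selector, with sparse selection and robustness to the pilot estimator. arXiv:2610.38092, 2026.

[14] Foster DP, George EI. The risk inflation criterion for multiple regression. *Ann. Statist.*, 22(4):1947–1975, 1994.

[15] Hsu D, Kakade SM, Zhang T. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 17(52):1–6, 2012.

[16] Boucheron S, Lugosi G, Massart P. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
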